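# Classification with Strategic Data Sources: A Short Proof and a Missing Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

The `ML_Peer` mechanism of Liu and Chen pays a crowd worker for agreeing with a classifier trained on other workers' labels. This note gives a short proof of a corrected form of their equilibrium theorem. It uses their accuracy and calibration assumptions, a bounded Lipschitz loss, and a class of vanishing Rademacher complexity. It also supplies rules for two cases that the mechanism leaves undefined.

The results are as follows. (1) With enough tasks and a large enough payment, effort and truthful reporting form an equilibrium if an explicit margin is positive. They do not if it is negative, and the original assumptions allow a negative margin. (2) Constant reporting is not a symmetric equilibrium. (3) Neither is any mixed uninformative strategy; this uses a default rule that treats one worker differently. (4) With enough tasks, reversing the signals is not an equilibrium if the prior is sufficiently unbalanced relative to the noise. A small change to the reference label removes the margin condition, provided that signals obtained without effort are not negatively correlated with the truth.

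## 1 Introduction and formulation

Let $(\mathbf x_j,y_j)$, $j\le N$, be independent tasks drawn from a distribution $\mathcal D$ on $\mathcal X\times\{-1,+1\}$. The learner sees the features and knows the class priors $\mathcal P_+,\mathcal P_->0$. For $f$ in a class $\mathcal F$ of real-valued functions and a loss $l$, put
$$R_{\mathcal D|y}(f)=\Pr(\operatorname{sgn}f(\mathbf x)\ne y\mid y),\qquad R_l(f)=\mathbb E\,l(f(\mathbf x),y),$$
with $\operatorname{sgn}0=+1$. Let $f^*$ minimize the 0-1 risk $\sum_y\mathcal P_yR_{\mathcal D|y}$ over $\mathcal F$, and let $f_l^*$ minimize $R_l$. Minimizers are assumed to exist and are chosen by a fixed rule.

There are $N+K$ workers, where $2\le K\le N$. Worker $j\le N$ gives the *first label* of task $j$, and for $j\le K$ worker $N+j$ gives it a *second label*. Write $(\mathbf x_i,y_i)$ for the task of worker $i$.

A worker chooses effort $e\in\{0,1\}$ at cost $ce$, where $c>0$, and observes a binary signal. Given the tasks, signals are independent, and a signal on a task of class $y$ is wrong with probability $p_y(e)$. Put $p(e)=(p_+(e),p_-(e))$ and $\delta(e)=1-p_+(e)-p_-(e)$, and assume
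$$\delta_p:=\delta(1)>0,\qquad \Delta_p:=\min_y\{p_y(0)-p_y(1)\}>0 .$$
A pure strategy is an effort level together with a map from the signal to a report $\hat y_i$. Workers may randomize independently, and each maximizes expected payment minus cost. The *error pair* of a strategy is $\alpha=(\alpha_+,\alpha_-)$, where $\alpha_y=\Pr(\hat y_i\ne y\mid y_i=y)$. Truthful reporting has error pair $p(e)$, and the *permutation* strategy, which reverses the signal, has $\mathbf 1-p(e)$. The two constant reports have $(0,1)$ and $(1,0)$.

Natarajan *et al.* [2013] showed how to correct a loss for known label noise. In *Classification with Strategic Data Sources* (the *source paper*), Liu and Chen estimate the noise from two moment equations and score each worker against the corrected classifier. The mechanism is theirs, as is the plan of deriving incentives from the classifier's convergence. They defer the proofs to Liu and Chen [2016] and develop the approach in Liu and Chen [2017, 2018]. I have not been able to consult the proofs in the 2016 and 2017 papers, and I know of no other proof. My comparisons and my counterexample therefore concern the source paper only.

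Three further ideas are borrowed. The reduction to four reporting maps and the penalty for agreement on an unrelated task appear in Dasgupta and Ghosh [2013]. Rewarding dissent from unanimous reports goes back to Jurca and Faltings [2009].

The source paper's outline analyzes the moment equations in three separate cases. Here a mean-and-variance identity solves them, and one convergence lemma serves both truthful and reversed reports. Uninformative strategies need no estimation or learning bound at all, only a comparison of two workers who share a task.

The result differs from the printed theorem in two respects. Part (1) is false as printed, so I add a margin condition, which is necessary apart from its boundary case. Also, the printed mechanism does not say which solution of the equations to use, and it divides by zero on unanimous reports. Rules (R1) and (R2) below fill these gaps. They are my choices and may differ from those in the extended version.

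## 2 Mechanism and results

**Mechanism 1** (`ML_Peer`, completed by (R1) and (R2))

For each worker $i$, set aside that worker's task and all reports on it. Use the remaining data as follows.

1. Solve equations (1) below for $\tilde p=(\tilde p_+,\tilde p_-)$, and put $\tilde d=1-\tilde p_+-\tilde p_-$. There are either two real solutions with $\tilde d\neq0$, one for each sign of $\tilde d$, or none.
   - **(R1)** If there are two, take the one with $\tilde d>0$, unless it has a coordinate below $-K^{-1/4}$. In that case take the other.
   - **(R2)** If there are none, let the reference label $z_i$ be the minority first label ($+1$ in a tie), except that $z_1=+1$. Go to step 4.
2. Form the corrected loss $\tilde l(t,y)=\big[(1-\tilde p_{-y})\,l(t,y)-\tilde p_y\,l(t,-y)\big]/\tilde d$.
3. Let $\tilde f\in\mathcal F$ minimize the average of $\tilde l(f(\mathbf x_j),\hat y_j)$ over the $N-1$ first labels. Set $z_i=\operatorname{sgn}\tilde f(\mathbf x_i)$.
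4. Pay $C_p\cdot1(z_i=\hat y_i)$, where $C_p>0$.

The learning assumptions are these.

- **(A1) Accuracy.** $\Delta:=\min_y\{1/2-R_{\mathcal D|y}(f^*)\}>0$.
- **(A2) Class-dependent calibration.** For each $\varepsilon>0$ there is $\phi(\varepsilon)>0$ such that every $f\in\mathcal F$ with $R_l(f)-R_l(f_l^*)<\phi(\varepsilon)$ satisfies $R_{\mathcal D|y}(f)\le R_{\mathcal D|y}(f^*)+\varepsilon$ for both $y$.
- **(A3) Learnability.** On the range of $\mathcal F$, each $l(\cdot,y)$ is $L$-Lipschitz and $|l|\le B$. For independent uniform signs $\sigma_j$, $\ \mathbb E\sup_{f}\frac1n\sum_{j\le n}\sigma_jf(\mathbf x_j)\le\rho_n$, where $\rho_n\to0$.

The source paper states (A1). It names (A2) and $\delta_p$ without defining them, and the definitions here are my reading. Assumption (A3) spells out the usual conditions for the convergence guarantee that it invokes. The data $B,L,(\rho_n),\phi$ are fixed throughout, and thresholds may depend on them.

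Define weights $A^*=(A^*_+,A^*_-)$ and a *margin* $\mu$ by
$$A_y^*=\mathcal P_y\big(1-2R_{\mathcal D|y}(f^*)\big)\ge2\Delta\mathcal P_y,\qquad 
\mu=\min_{\alpha\in\{(0,1),\,(1,0),\,\mathbf 1-p(0)\}}\langle A^*,\alpha-p(1)\rangle .$$
By identity (4) below, $\mu>0$ says that a diligent truthful worker agrees with $f^*$ more often than one who reports a constant, or who shirks and reverses the signal.

**Theorem 2.1.** *Under (A1)–(A3), Mechanism 1 has the following properties.*

1. *Suppose $\mu>0$, and put $\gamma=\min\{\mu,2\Delta\Delta_p\}$. If $N\ge K\ge K_0(\mathcal P_\pm,\delta_p,\gamma)$ and $C_p>2c/\gamma$, then effort and truthful reporting by all workers is a strict Bayesian Nash equilibrium. If instead $\mu<0$, then for all large $K$ this profile is not an equilibrium for any $C_p$.*
2. *All workers reporting the same fixed label is not an equilibrium.*
3. *All workers reporting $+1$ with the same probability $p\in(0,1)$, regardless of their signals, is not an equilibrium.*
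4. *Suppose $\delta(e)>0$ and $\nu:=\max_y\{(\mathcal P_y-\mathcal P_{-y})\,\delta(e)-p_y(e)\}>0$. If $N\ge K\ge K_1(\mathcal P_\pm,\delta(e),\nu,\Delta)$, then all workers choosing effort $e$ and reversing their signals is not an equilibrium for any $C_p$.*

The thresholds do not grow with $N$. Parts (2) and (3) hold for all $N\ge K\ge2$ and all $C_p$, and part (3) includes $p=1/2$.

*Intuitive reasoning.* A worker loses payment in proportion to a weighted sum of the two error rates. Under the profiles in (1) and (4) the weights approach $A^*$, so it suffices to compare six error pairs. Under uninformative profiles the default rule decides the matter.

### Estimating the error rates

In the data used for worker $i$, let $\tilde m$ be the fraction of first labels equal to $+1$. Let $\tilde q$ be the fraction of twice-labeled tasks whose labels match. For $\alpha\in\mathbb R^2$ put
$$m(\alpha)=\mathcal P_+(1-\alpha_+)+\mathcal P_-\alpha_-,\qquad q(\alpha)=\sum_y\mathcal P_y\big(\alpha_y^2+(1-\alpha_y)^2\big).$$
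These are the means of $\tilde m$ and $\tilde q$ when the other workers have error pair $\alpha$. Liu and Chen's equations are
$$m(\tilde p)=\tilde m,\qquad q(\tilde p)=\tilde q.\tag{1}$$

Put $d=1-\alpha_+-\alpha_-$. Let $\theta$ equal $1-\alpha_+$ with probability $\mathcal P_+$, and $\alpha_-$ otherwise. It has mean $m=\alpha_-+\mathcal P_+d$ and variance $\mathcal P_+\mathcal P_-d^2$, so
$$q=\mathbb E[\theta^2+(1-\theta)^2]=m^2+(1-m)^2+2\mathcal P_+\mathcal P_-d^2 .$$
The solutions of (1) are therefore
$$\tilde p=(1-\tilde m-\mathcal P_-\tilde d,\ \ \tilde m-\mathcal P_+\tilde d),\qquad 
\tilde d^{\,2}=v:=\frac{\tilde q-\tilde m^2-(1-\tilde m)^2}{2\mathcal P_+\mathcal P_-}.\tag{2}$$
Rule (R1) applies when $v>0$, and (R2) when $v\le0$.

### Convergence of the reference label

The only learning theory needed is the standard symmetrization and contraction bound [Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9]. If the pairs $(\mathbf x_j,u_j)$ are i.i.d. and $g(t,u)$ is bounded and $\Lambda$-Lipschitz in $t$, then
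$$\mathbb E\sup_{f\in\mathcal F}\Big[\mathbb E\,g(f(\mathbf x),u)-\frac1n\sum_{j\le n}g(f(\mathbf x_j),u_j)\Big]\le2\Lambda\rho_n.\tag{3}$$

Fix a worker $i$, and put $A_y=\mathcal P_y\big(1-2\Pr(z_i\ne y\mid y_i=y)\big)$.

**Lemma 2.2.** *Suppose all other workers have error pair $\alpha$, with $m$ and $d$ as above. Put $\beta=(1-m-\mathcal P_-|d|,\ m-\mathcal P_+|d|)$. Assume either that $d>0$, or that $d<0$ and $\min_y\beta_y=-\nu<0$. Then $A\to A^*$ as $K\to\infty$. The convergence is uniform in $i$ and $N\ge K$, at a rate depending only on $\mathcal P_\pm$, $d$ and, in the second case, $\nu$.*

*Proof.* Limits and orders of random quantities are in probability. Every bound used has the stated uniformity.

Each of $\tilde m,\tilde q$ averages at least $K-1$ independent indicators, so by Chebyshev's inequality it is within $O(K^{-1/2})$ of its mean. Hence $v=d^2+O(K^{-1/2})$. With probability tending to one, $v>0$, and by (2) the solution with $\tilde d>0$ is then $\beta+O(K^{-1/2})$. If $d>0$, then $\beta=\alpha$ is nonnegative, so (R1) keeps this solution with probability tending to one. If $d<0$, then $\beta$ has a coordinate $-\nu$, so (R1) rejects it with probability tending to one. In both cases $\tilde d\to d$ and $\tilde p\to\alpha$.

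With $u=1(\hat y=+1)$, the corrected loss can be written as
$$\tilde l(t,\hat y)=\tilde w\,l(t,+1)+(1-\tilde w)\,l(t,-1),\qquad \tilde w=(u-\tilde p_-)/\tilde d .$$
Let $G(f)$ be the objective in step 3. Let $H(f)$ be the same average with $\tilde w$ replaced by $w=(u-\alpha_-)/d$. Then $\sup_f|G-H|\le2B\max_{u\in\{0,1\}}|\tilde w-w|\to0$.

Since $\mathbb E[w\mid\mathbf x,y]=1(y=+1)$, we have $\mathbb EH(f)=R_l(f)$. Also $|w|,|1-w|\le1/|d|$. By (3), the nonnegative variable
$$W=\sup_f\,(R_l-H)(f)-(R_l-H)(f_l^*)$$
has mean at most $4L\rho_{N-1}/|d|$, so $W\to0$. As $\tilde f$ minimizes $G$,
$$R_l(\tilde f)-R_l(f_l^*)\le W+2\sup_f|G-H|\to0 .$$

By (A2), the positive parts of both differences $R_{\mathcal D|y}(\tilde f)-R_{\mathcal D|y}(f^*)$ tend to zero. The $\mathcal P$-weighted sum of the differences is nonnegative because $f^*$ is optimal, so both differences tend to zero. Finally, the training data are independent of worker $i$'s task. Given those data, the error of $z_i$ on class $y$ is thus $R_{\mathcal D|y}(\tilde f)$ whenever $v>0$. Errors lie in $[0,1]$, so taking expectations gives $A\to A^*$. ∎

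### Proof of Theorem 2.1

Worker $i$ cannot affect $z_i$, and $\hat y_i$ is independent of $z_i$ given $y_i$. If $z_i$ has error $r_y$ on class $y$, the two agree on that class with probability $1-r_y-(1-2r_y)\alpha_y$. Effort $e$ and error pair $\alpha$ therefore give utility
$$C_p\big(\Pr(z_i=y_i)-\langle A,\alpha\rangle\big)-ce.\tag{4}$$

**Part (1).** Let the others exert effort and report truthfully. Lemma 2.2 applies with $d=\delta_p$. Suppose $\mu>0$. A pure deviation has one of five error pairs $\alpha$, and each satisfies $\langle A^*,\alpha-p(1)\rangle\ge\gamma$:

- For $(0,1)$, $(1,0)$ and $\mathbf 1-p(0)$, the value is at least $\mu$ by definition.
- For $\mathbf 1-p(1)$, it is the sum of the values for $(0,1)$ and $(1,0)$.
- For $p(0)$, it is at least $\Delta_p(A_+^*+A_-^*)\ge2\Delta\Delta_p$.

Choose $K_0$ so that $\|A-A^*\|_1\le\gamma/2$ for $K\ge K_0$. By (4), every pure deviation loses at least $C_p\gamma/2-c>0$. Mixed strategies are averages of pure ones.

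If $\mu<0$, the pair attaining the minimum is available without effort. For large $K$ it has $\langle A,\alpha-p(1)\rangle<0$, so it is a profitable deviation.

**Part (2).** Unanimous reports give $\tilde q=1$ and $\tilde m\in\{0,1\}$, so $v=0$. By (R2), worker $N+1$ is paid nothing and would be paid $C_p$ for the opposite label.

**Part (3).** Always reporting $s\in\{-1,+1\}$ pays $C_p(1+s\,\mathbb Ez_i)/2$ in expectation. Mixing the two constants can thus be optimal only if $\mathbb Ez_i=0$.

Workers $1$ and $N+1$ share a task, so they are scored from the same data. If $v>0$, then $z_1=z_{N+1}$. Otherwise $z_1=+1\ge z_{N+1}$. The inequality is strict when all reports are $+1$, which has positive probability. Hence $\mathbb Ez_1>\mathbb Ez_{N+1}$, and at least one of the two workers gains by deviating.

**Part (4).** Here $\alpha=\mathbf 1-p(e)$, $d=-\delta(e)$ and $m=p_+(e)+\mathcal P_-\delta(e)$. Substitution gives $\beta_{-y}=p_y(e)-(\mathcal P_y-\mathcal P_{-y})\delta(e)$, so $\min_y\beta_y=-\nu$. By Lemma 2.2 and (A1), both $A_y$ are positive for $K\ge K_1$. Then
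$$\langle A,\alpha\rangle\ge(1+\delta(e))\min_yA_y>\min_yA_y .$$
The right side is the weighted error of the better constant report. By (4), making that report without effort is a profitable deviation. ∎

### The margin condition cannot be dropped

Take $\mathcal X=\{-1,+1\}$ and $\mathbf x=y$. Let $\mathcal F$ consist of all maps $\mathcal X\to[-1,1]$, and let $l$ be the hinge loss. Then (A1) holds with $\Delta=1/2$, and (A3) with $\rho_n=2/\sqrt n$. Assumption (A2) holds because $R_l(f_l^*)=0$ and $R_{\mathcal D|y}(f)\le R_l(f)/\mathcal P_y$.

Let $\mathcal P_+=0.9$, $p(1)=(0.2,0.2)$ and $p(0)=(0.5,0.5)$, so that $\mu=-0.1$. Against diligent truthful peers, doing the same has limiting utility $0.8\,C_p-c$. Always reporting $+1$ has limiting utility $0.9\,C_p$. This contradicts part (1) as printed.

The failure does not come from (R1) or (R2). The default is used with vanishing probability, and the rejected solution tends to $(0.32,1.28)$, which is not a pair of probabilities.

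## 3 Two variants

Neither variant is needed for Theorem 2.1. The first removes the margin condition, so that the constants in part (1) depend only on parameters listed in the source paper and on the fixed learning data. It builds the penalty of Dasgupta and Ghosh [2013] into the reference label.

Draw one extra unlabeled feature vector $\mathbf x^\circ$ from $\mathcal D$ and toss one fair coin, both hidden from the workers. On heads run Mechanism 1. On tails run it with $z_i=-\operatorname{sgn}\tilde f(\mathbf x^\circ)$ in step 3.

**Corollary 3.1.** *Assume (A1)–(A3) and $\delta(0)\ge0$. For this variant, the equilibrium assertion of Theorem 2.1(1) holds with $\gamma=4\mathcal P_+\mathcal P_-\Delta\Delta_p$ and no condition on $\mu$. Parts (2)–(4) hold as stated.*

*Proof.* Note that $A_y=y\,\mathcal P_y\,\mathbb E[z_i\mid y_i=y]$. Under the hypotheses of Lemma 2.2, the mean prediction at $\mathbf x^\circ$ tends to $A_+^*-A_-^*$. Both new weights therefore tend to
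$$\tfrac12\big(A_y^*-y\mathcal P_y(A_+^*-A_-^*)\big)=\tfrac12\big(\mathcal P_-A_+^*+\mathcal P_+A_-^*\big)\ge2\Delta\mathcal P_+\mathcal P_- .$$
Every pure deviation from effort and truthfulness has $\alpha_++\alpha_-\ge1-\delta(0)\ge p_+(1)+p_-(1)+2\Delta_p$. Its limiting weighted error thus exceeds that of $p(1)$ by at least $\gamma$. The rest of the proof of Theorem 2.1 is unchanged. ∎

Some condition on $\delta(0)$ is needed for any mechanism. If $p(0)=(1,1)$, the free signal reveals the true label, and a worker can simulate the costly signal without effort.

The second variant treats all workers alike. In exchange, it overrides the printed mechanism on some inputs where that mechanism is defined, and it omits $p=1/2$, as the source paper does. It uses the exchange argument familiar from permutation tests.

Pair up the twice-labeled tasks in worker $i$'s data, leaving at most one over. Exchange the second labels within each pair, and let $\tilde q'$ be the resulting matching fraction. Let $z^\circ$ be the output of steps 1–3 with $\max\{\tilde q,\tilde q'\}$ in place of $\tilde q$, taking $z^\circ=+1$ if $v\le0$. Set $z_i=z^\circ$ if $\tilde q>\tilde q'$, and $z_i=-z^\circ$ if $\tilde q<\tilde q'$. In a tie, let $z_i$ be the opposite of a uniformly chosen report in worker $i$'s data.

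**Proposition 3.2.** *Under (A1)–(A3), Theorem 2.1 holds for this variant, with $p\ne1/2$ in part (3).*

*Proof.* Under the hypotheses of Lemma 2.2, different pairs are independent, and Chebyshev's inequality gives $\tilde q-\tilde q'\to2\mathcal P_+\mathcal P_-d^2>0$. The reference then equals that of Mechanism 1 with probability tending to one. Parts (1) and (4) follow.

Suppose everyone reports $+1$ with probability $p\in(1/2,1]$, regardless of the signal. The exchange is an involution that preserves the joint law of features and reports. It fixes $z^\circ$ and interchanges $\tilde q$ and $\tilde q'$, so the two cases without a tie cancel in $\mathbb Ez_i$. Hence
$$\mathbb Ez_i=-\mathbb E\big[\bar r\cdot1(\tilde q=\tilde q')\big],$$
where $\bar r$ is the mean of the reports in worker $i$'s data.

Negating all reports preserves ties. A report vector with $\bar r>0$ is at least as likely as its negation. The all-$(+1)$ vector gives a tie and is strictly more likely than its negation. So $\mathbb Ez_i<0$, and always reporting $-1$ is a profitable deviation. The case $p<1/2$ is symmetric. ∎

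As in the source paper, nothing here excludes asymmetric uninformative equilibria.

## References

Anirban Dasgupta and Arpita Ghosh. Crowdsourced judgement elicitation with endogenous proficiency. In *WWW*, pages 319–330, 2013.

Radu Jurca and Boi Faltings. Mechanisms for making crowds truthful. *Journal of Artificial Intelligence Research*, 34:209–253, 2009.

Yang Liu and Yiling Chen. Classification with strategic data sources. Harvard University. (The source paper.)

Yang Liu and Yiling Chen. Strategic classification with crowdsourcing. Manuscript, October 2016.

Yang Liu and Yiling Chen. Machine-learning aided peer prediction. In *ACM EC*, 2017.

Yang Liu and Yiling Chen. Surrogate scoring rules and a uniform dominant truth serum. *arXiv:1802.09158*, 2018. Later version, with Juntao Wang: Surrogate scoring rules.

Nagarajan Natarajan, Inderjit S. Dhillon, Pradeep K. Ravikumar, and Ambuj Tewari. Learning with noisy labels. In *Advances in Neural Information Processing Systems*, pages 1196–1204, 2013.

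Shai Shalev-Shwartz and Shai Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.
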